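# Central-Model Accuracy with Bounded Poisoning Influence in the Shuffle Model with Preprocessing

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider frequency estimation in the shuffle model with data-independent preprocessing, when $m$ of the $n$ users, fixed before preprocessing, send arbitrary messages up to a per-user limit. Wu et al. (USENIX Security 2026) gave a two-message binary protocol in this setting. Its error is $O(\sqrt{\log(1/\delta)}/(\varepsilon n))$, and an attacker can move its expected output by at most $3m/(2n)$.

We reduce the error to the central-model rate $O(1/(\varepsilon n))$, with the same message limit, the same influence bound and the same range of $n$, $\varepsilon$ and $\delta$. The shuffler still only permutes. The changes are that messages have $O(\log n)$ bits and that one random user receives many of the preprocessing items. For $n$ at least polynomial in $\log(1/\delta)/\varepsilon$, we give two variants with the same error rate and influence $O(m/n)$. One uses a single message per user and tolerates colluding users. The other delivers exactly one preprocessing item to each user, as Wu et al. do. Without preprocessing, and for $\delta\ll\varepsilon$, additive estimators cannot have both guarantees. We also extend the main protocol to histograms over small domains.

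## 1 Introduction

In the shuffle model of differential privacy (DP), users send messages through a shuffler that hides who sent what [7]. With several messages per user, the fraction of ones among $n$ bits can be estimated with error $O(1/(\varepsilon n))$, as well as a trusted curator can estimate it [4, 11]. These protocols are easy to poison. Any user may have drawn a large share of the noise, so the analyzer must accept a large contribution from anyone.

Wu, Jia, Zhu, Li, Dong and Liu [20] measure this weakness by *poisoning influence*, the largest shift of the expected estimate that $m$ corrupted users can cause. They let the shuffler hand out data-independent flags before users report. Their main theorem (Theorem 3 of [20]) covers $\varepsilon\le1$ and $n>60\log(4/\delta)/\varepsilon^2$. It gives at most two messages per user, influence at most $3m/(2n)$, and error $O(\sqrt{\log(1/\delta)}/(\varepsilon n))$. The factor $\sqrt{\log(1/\delta)}$ arises because many small, independent noise contributions have a sum with Gaussian tails.

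We remove this factor. Shuffled flags tell some users to send an extra message, which masks the count. The leftover flags go to one random user, the *auditor*, who can therefore compute the mask. The auditor reports the mask with discrete Laplace noise added. The analyzer cancels the mask, and only the Laplace noise remains. A corrupted auditor can do considerable damage. However, the auditor is corrupted with probability only $m/n$, and a password prevents other users from claiming the role.

**Table 1.** Binary estimation, with $L=\log(4/\delta)$. Error is root mean squared error, up to constants. "Uneven" means that users receive different numbers of preprocessing items.

| Protocol | Preprocessing | Message limit | Error | Influence | Users |
|---|---|---|---|---|---|
| Ghazi et al. [11] | none | none | $1/(\varepsilon n)$ | unbounded | any $n$ |
| Wu et al. [20] | one item each | 2 | $\sqrt L/(\varepsilon n)$ | $\le 3m/(2n)$ | $n>60L/\varepsilon^2$ |
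| **Theorem 1** | uneven | 2 | $1/(\varepsilon n)$ | $\le 3m/(2n)$ | $n>60L/\varepsilon^2$ |
| **Theorem 2** | uneven | 1 | $1/(\varepsilon n)$ | $(1+o(1))m/n$ | $n\gg(L/\varepsilon^2)^{5/2}$ |
| **Theorem 3** | one item each | 2 | $1/(\varepsilon n)$ | $(3/2+o(1))m/n$ | $n\gg(L\log(2L/\varepsilon)/\varepsilon^2)^2$ |

**Contributions.** All influence bounds are for a corrupted set chosen independently of preprocessing, as in the analysis of [20].

- **Central accuracy in the same parameter range.** Theorem 1 removes the factor $\sqrt{\log(1/\delta)}$ for every $n,\varepsilon,\delta$ allowed by the main theorem of [20]. When $n\varepsilon^2/L\to\infty$, its variance bound approaches the variance of the central geometric mechanism. Its influence then approaches $m/n$, the least possible for an unbiased protocol.
- **Fewer messages or simpler preprocessing.** For larger $n$, Theorem 2 needs one message per user, and Theorem 3 needs one preprocessing item per user. Theorem 4 shows that additive estimators cannot do without preprocessing when $\delta\ll\varepsilon$.
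- **Histograms.** Theorem 5 gives error $O(1/(\varepsilon n))$ per bin, two messages per user and $\ell_1$ influence at most $4m/n$. It holds for $d$ bins whenever $\varepsilon\le2$ and $n>120d\log(8/\delta)/\varepsilon^2$.

## 2 Related Work

**Shuffle-model frequency estimation.** Protocols based on binomial noise [1, 7, 8, 15] have error that grows with $\log(1/\delta)$. Balle et al. [4] reach central accuracy by securely summing negative binomial noise shares. Ghazi et al. [11, 12] reach it by hiding such shares among messages that sum to zero. These central-accuracy protocols do not have influence $O(m/n)$. Pathegama et al. [17] show that suitably correlated local noise attains the central cost. In our protocols, the correlations hidden from the analyzer come only from permutations.

**Closest baseline.** We take from Wu et al. [20] the auxiliary-input model, the influence measure, the balanced flags, and the shuffled one-time tokens of their Appendix F. They use flags to select each user's noise distribution. We use them to make the total noise known to an auditor.

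**Poisoning and robustness.** Manipulation of local protocols is studied in [6], and Cheu and Zhilyaev [8] bound it for a shuffle protocol. Murakami et al. [16] obtain accurate and robust estimates by having the shuffler itself sample and add noise. Wang et al. [19] use a hierarchy of shufflers and need no message limit, so their attacker is stronger than ours. For constant $\varepsilon$ and $\log(1/\delta)=\Theta(\log n)$, they count with $O(\log n)$ messages per user. Their count error is $O(1)$ without an attack and $O(\log^3 n)$ with one attacker. Privacy in the presence of deviating users is the subject of [2].

**Borrowed techniques.** Giving a sensitive task to randomly chosen users is standard in secure computation; see, for example, [3]. Truncated Laplace noise is analyzed in [10]. Theorem 2 uses the noise shares of [4] and a shifting argument like Lemma 9 of [12]. Theorem 3 adapts the zero-sum noise of [12], and uses the independence of the binary digits of a geometric variable, as in [9].

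## 3 Preliminaries

### 3.1 Differential Privacy

Random variables $U,U'$ are *$(\varepsilon,\delta)$-close* if $\Pr[U\in E]\le e^\varepsilon\Pr[U'\in E]+\delta$ for every event $E$, and likewise with $U,U'$ exchanged. A randomized map $M$ on $\mathbb Z$ is *$(\varepsilon,\delta)$-private* if $M(s)$ and $M(s+1)$ are $(\varepsilon,\delta)$-close for all $s$.

We use the following standard facts. Closeness is preserved by post-processing and by taking mixtures with common weights. The parameters add for independent releases. A chain of $r$ steps that are $(\varepsilon_i,\delta)$-close, with $\sum_i\varepsilon_i\le1$, has endpoints that are $(\sum_i\varepsilon_i,(1+(r-1)e)\delta)$-close.

**Definition 1 (Preprocessing by deals).** In a *deal*, the analyzer gives the shuffler a list of items and an equally long list of recipients, in which a user may appear repeatedly. The shuffler permutes the items uniformly and delivers them privately. Preprocessing consists of deals with independent permutations and data-independent lists. Each user then sends messages through the shuffler once.

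The analyzer's *view* consists of all its lists and the multiset of messages. A protocol is $(\varepsilon,\delta)$-DP if the views on any two datasets that differ in one record are $(\varepsilon,\delta)$-close.

The analyzer follows the protocol and does not collude with the shuffler. Except in Theorem 2, privacy refers to honest executions, as it does in [20].

Definition 1 implies privacy in the auxiliary-input model of [20, Definition 3]. It also protects against the party that prepares the lists, so there is no trusted dealer of noise. The flag and token distributions of [20] are deals in which all users appear equally often.

Our benchmark is the geometric mechanism [13], whose noise has mass proportional to $e^{-\eta|z|}$ on $\mathbb Z$. Its variance is
$$V(\eta)=\frac{1}{2\sinh^2(\eta/2)}\le\frac2{\eta^2}.$$
For $\varepsilon\le1$, $\delta\le\varepsilon/100$ and $n\ge1/\varepsilon$, error $\Omega(1/(\varepsilon n))$ is unavoidable even for a trusted curator. Appendix D recalls the argument.

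**Lemma 1 (Masking).** Let $a\in(0,1]$, $\lambda\ge1$ and $k\ge17\lambda/a^2$.

1. The map $s\mapsto s+\mathrm{Bin}(k,1/2)$ is $(a,e^{-\lambda})$-private.
2. Let $H$ count the ones in $k$ draws without replacement from $k$ zeros and $k$ ones. Then $s\mapsto s+H$ is $(a,2e^{-\lambda})$-private.

The proof is in Appendix A.

### 3.2 Poisoning Robustness

**Poisoning attacks.** The adversary fixes a set $\mathcal C$ of $m$ users independently of preprocessing. It knows the dataset and everything delivered to $\mathcal C$. Each corrupted user sends arbitrary messages, up to the protocol's limit of one or two.

**Poisoning influence.** Let $\tilde f$ and $\tilde f^{\mathsf{Adv}}$ be the honest and attacked estimates. Following [20], define
$$\mathrm{Infl}(m)=\sup\big\|\mathbb E\tilde f-\mathbb E\tilde f^{\mathsf{Adv}}\big\|_1,$$
where the supremum is over datasets and attacks. An unbiased binary protocol has $\mathrm{Infl}(m)\ge m/n$, because corrupted users can simply change their inputs.

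**Credentials.** Our protocols use at most $2n$ tokens and passwords. The analyzer samples them without replacement from $\{0,1\}^\kappa$, where $\kappa=\lceil3\log_2n\rceil+5$. A message contains at most one credential. A *forgery* occurs if the adversary sends a credential that was not delivered to $\mathcal C$.

Given the adversary's knowledge, each unseen credential is uniform on at least $2^\kappa-2n\ge30n^3$ strings. Hence
$$\Pr[\text{forgery}]\le\frac{2m\cdot2n}{30n^3}\le\frac m{7n^2}.\tag{1}$$

## 4 Binary Frequency Estimation

User $i$ holds $x_i\in\{0,1\}$. Write $S=\sum_ix_i$ and $f=S/n$.

### 4.1 Protocol overview

A parameter $\rho$ sets the share of the privacy budget spent on the mask. Put
$$L=\log\frac4\delta,\qquad k=\Big\lceil\frac{17L}{\rho^2\varepsilon^2}\Big\rceil,\qquad\eta=(1-\rho)\varepsilon.$$

**Preprocessing.** The analyzer chooses an auditor $i^*$ and $k$ other users, the *carriers*, uniformly at random. It makes three deals.

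1. *Flags.* Of $k$ zeros and $k$ ones, each carrier receives one and the auditor receives $k$.
2. *Tokens.* Of $n+k$ tokens, each carrier receives two and every other user receives one.
3. *Password.* The auditor receives a password.

**Noise intuition.** If the auditor receives $H$ ones, the carriers hold $k-H$ ones. Each user sends a token for an input equal to one, and another for a carrier flag equal to one. The token count is therefore $S+k-H$. A noisy report of $H$ turns this into a noisy value of $S$.

### 4.2 Algorithms

**Algorithm 1 (Randomizer of user $i$).**

1. Let $b_i$ be the user's flag if it is a carrier, and $0$ otherwise.
2. Send the first $x_i+b_i$ tokens received, as separate messages.
3. If $i=i^*$, let $H$ be the number of ones among its flags. Sample $Z$ with mass proportional to $e^{-\eta|z|}$ on the integers $|z|\le\lceil L/\eta\rceil$. Let $R$ be the point of $[0,k]$ nearest to $H+Z$, and send $(\text{password},R)$.

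**Algorithm 2 (Analyzer).**

1. Let $T$ be the number of distinct valid tokens received.
2. If exactly one message carries the password and its value lies in $[0,k]$, let $R$ be that value. Otherwise set $R=k/2$.
3. Return $\tilde f=(T+R-k)/n$.

### 4.3 Main guarantee

**Theorem 1.** Let $\varepsilon\in(0,1]$, $\delta\in(0,1)$, $\rho\in(0,4/5]$ and $n\ge2k+2$. The protocol satisfies:

1. **Privacy.** It is $(\varepsilon,\delta)$-DP in the sense of Definition 1.
2. **Accuracy.** It is unbiased, with variance at most $V(\eta)/n^2$. For every $\beta\in(0,1)$, with probability at least $1-\beta$,
$$|\tilde f-f|\le\frac{\min\{\log(2/\beta),\,L+1\}}{\eta n}.$$
3. **Robustness.** Under the attacks of Section 3.2,
$$\mathrm{Infl}(m)\le\frac mn\Big(1+\frac{k+1}n\Big)\le\frac{3m}{2n},\qquad \mathbb E|\tilde f^{\mathsf{Adv}}-f|\le\frac{\sqrt{V(\eta)}+2m}n.$$
4. **Communication.** Each user sends at most two messages of $O(\log n)$ bits. The expected number per user is at most $1+(k+2)/(2n)\le1.26$.

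The choice $\rho=4/5$ is admissible whenever $n>60L/\varepsilon^2$.

The last assertion holds because $\rho=4/5$ gives $2k+2\le53.2L/\varepsilon^2+4\le60L/\varepsilon^2$. Item 4 holds because the expected total number of messages is $S+k/2+1$, and $k\ge37$.

Since $\min\{A,B\}\le\sqrt{AB}$, Item 2 recovers the tail bound of [20] up to a constant for every $\beta$. For constant $\beta$, it is smaller by a factor of order $\sqrt L$.

If $n\varepsilon^2/L\to\infty$, take $\rho=(L/(n\varepsilon^2))^{1/3}$. The variance is then at most $(1+O(\rho))V(\varepsilon)/n^2$ and the influence is at most $(1+O(\rho))m/n$. Users send at most $1+O(\rho)$ messages on average.

### 4.4 Privacy Analysis

**Lemma 2 (Reduction to two independent releases).** The view is a randomized post-processing of $(S+k-H,\ S+Z)$.

*Proof.* The analyzer's lists are independent of $(H,Z)$ and of the data. Fix the lists, the flag permutation and $Z$. This determines which $T=S+k-H$ positions of the token deal are used. The token permutation is independent and uniform, so the tokens sent form a uniform subset of size $T$.

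The view can thus be generated from $(T,R)$. Finally, $R$ is the projection onto $[0,k]$ of $H+Z=k-T+(S+Z)$. ∎

*Proof of Item 1.* The variable $k-H$ has the law in Lemma 1(2). So the first release is $(\rho\varepsilon,2e^{-L})$-private as a function of $S$.

Adjacent masses of $Z$ within its support differ by a factor $e^\eta$, and each endpoint has mass at most $e^{-L}$. So the second release is $(\eta,e^{-L})$-private.

Since $H$ and $Z$ are independent, the pair is $(\varepsilon,3\delta/4)$-private. Lemma 2 finishes the proof. ∎

### 4.5 Accuracy Analysis

*Proof of Item 2.* In an honest execution, $n(\tilde f-f)=R-H$. The map $(H,Z)\mapsto(k-H,-Z)$ preserves the joint law and negates $R-H$. Hence the estimate is unbiased and $\mathbb ER=k/2$.

Since $H\in[0,k]$, projection gives $|R-H|\le|Z|$. The variable $|Z|$ is stochastically smaller than its untruncated version. Therefore $\mathbb EZ^2\le V(\eta)$ and $\Pr[|Z|>t]\le2e^{-\eta t}$. Also $|Z|\le(L+1)/\eta$ always. ∎

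### 4.6 Robustness Analysis

*Proof of Item 3.* Run the honest and attacked executions with the same preprocessing and the same honest randomness. Let $c_i$ be the number of tokens that user $i$ holds, and let $t_i=x_i+b_i$. Let $R$ be the honest report.

Without a forgery, the adversary controls only its own tokens and, if $i^*\in\mathcal C$, the report. In that case $-\Delta_-\le n(\tilde f^{\mathsf{Adv}}-\tilde f)\le\Delta_+$, where
$$\Delta_+=\sum_{i\in\mathcal C}(c_i-t_i)+\mathbf 1[i^*\in\mathcal C](k-R),\qquad \Delta_-=\sum_{i\in\mathcal C}t_i+\mathbf 1[i^*\in\mathcal C]\,R.$$
Both variables are nonnegative. The roles are uniform and independent of $\mathcal C$, so
$$\mathbb Ec_i=1+\frac kn,\qquad\mathbb Et_i=x_i+\frac k{2n},\qquad\Pr[i^*\in\mathcal C]=\frac mn,\qquad\mathbb E[R\mid i^*]=\frac k2.$$
It follows that $\mathbb E\Delta_\pm\le m(1+k/n)$ and $\mathbb E(\Delta_++\Delta_-)=m(1+2k/n)$.

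In every execution, $n\tilde f$ lies in $[-k,n+k]$, an interval of length at most $2n$. By (1), forgeries therefore add at most $m/n$ to each expectation. This proves the influence bound.

It also gives $n\,\mathbb E|\tilde f^{\mathsf{Adv}}-\tilde f|\le m(1+(2k+1)/n)\le2m$. The error bound under attack follows from Item 2. ∎

### 4.7 Variants and a Lower Bound

In this subsection, $\varepsilon\in(0,1]$, $\delta\in(0,1)$, $\rho\in(0,1/2]$, $\Lambda=\log(8/\delta)$ and $\eta=(1-\rho)\varepsilon$.

**One message and no single auditor.** A carrier with many flags can safely report the sum of its input and its flags in one message. Several auditors can also share the Laplace noise. Appendix B combines these changes.

**Theorem 2.** There is $n_1=O\big((\Lambda/(\rho\varepsilon)^2)^{5/2}\big)$ such that, for $n\ge n_1$, a protocol with preprocessing by deals satisfies:

1. **Privacy.** It is $(\varepsilon,\delta)$-DP. This remains true for every honest user if a set of at most $\rho n/2$ users, fixed before preprocessing, deviates and shares its items with the analyzer.
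2. **Accuracy.** It is unbiased, with variance at most $V(\eta)/((1-\rho)n^2)$.
3. **Robustness.** $\mathrm{Infl}(m)\le\frac mn(1+n_1/n)$.
4. **Communication.** Each user sends at most one message of $O(\log n)$ bits.

**One item per user.** Uneven deals are unnecessary when $n$ is large. In Appendix C, a random committee adds noise one binary digit at a time. Its members hide the digits by randomly replacing a message of weight $2^{j+1}$ with two of weight $2^j$.

**Theorem 3.** There is $n_2=O\big(\Lambda\log(\Lambda/\varepsilon)/(\rho\varepsilon)^2\big)$ such that the following holds for $n\ge n_2$. A protocol whose preprocessing is a single deal, with one $O(\log n)$-bit item per user, satisfies:

1. **Privacy.** It is $(\varepsilon,\delta)$-DP.
2. **Accuracy.** It is unbiased, with variance at most $V(\eta)/n^2$. With probability at least $1-\beta$, its error is at most $\min\{\log(2/\beta),4\Lambda\}/(\eta n)$.
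3. **Robustness.** $\mathrm{Infl}(m)\le\frac mn(3/2+3n_2^2/n)$.
4. **Communication.** Each user sends at most two messages of $O(\log n)$ bits, and at most $3/2+n_2/(2n)$ in expectation.

**No preprocessing.** Call an estimator *additive* if $n\tilde f=c+\sum_yw(y)$, where the sum is over the received messages and $c,w$ are fixed. The binary estimators of [7, 11, 20] have this form.

**Theorem 4.** Let $\ell=\log(\varepsilon/(4\delta))\ge2$, $n\ge\ell/\varepsilon$ and $K>0$. Consider an $(\varepsilon,\delta)$-DP protocol with independent randomizers, no preprocessing and an additive estimator. If $\mathrm{Infl}(1)\le K/n$, then on some dataset
$$\mathbb E(\tilde f-f)^2\ge\frac{\ell\,e^{-8\varepsilon K}}{72\,\varepsilon^2n^2}.$$

For such protocols, influence $O(m/n)$ thus forces error $\Omega(\sqrt\ell/(\varepsilon n))$. The proof is in Appendix D.

## 5 Histogram Protocol

Now $x_i\in[d]$. Let $S_j$ be the number of users holding $j$, and let $f_j=S_j/n$. Put
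$$\Lambda=\log\frac8\delta,\qquad k=\Big\lceil\frac{68\Lambda}{\rho^2\varepsilon^2}\Big\rceil,\qquad\eta=\frac{(1-\rho)\varepsilon}2.$$

**Preprocessing.** Each bin gets its own auditor and $k$ carriers. All these users are distinct and chosen uniformly. Each bin has a separate flag deal and password, as in Section 4.1, with items marked by the bin. A common deal of $n+dk$ tokens gives two to each carrier and one to everyone else.

**Local randomizer.** User $i$ sends its first token together with $x_i$. A carrier of bin $j$ whose flag is one also sends its second token together with $j$. The auditor of bin $j$ reports $R_j$ as in Algorithm 1, with $\Lambda$ in place of $L$.

**Analyzer.** The analyzer keeps one message per valid token and lets $T_j$ count those naming $j$. It reads $R_j$ as in Algorithm 2 and returns $\tilde f_j=(T_j+R_j-k)/n$.

**Theorem 5.** Let $\varepsilon\in(0,2]$, $\delta\in(0,1)$, $\rho\in(0,4/5]$ and $n\ge d(k+2)$. The protocol satisfies:

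1. **Privacy.** It is $(\varepsilon,\delta)$-DP.
2. **Accuracy.** Each $\tilde f_j$ is unbiased, with variance at most $V(\eta)/n^2$. With probability at least $1-\beta$,
$$\|\tilde f-f\|_\infty\le\frac{\min\{\log(2d/\beta),\,\Lambda+1\}}{\eta n}.$$
3. **Robustness.** $\mathrm{Infl}(m)\le\frac mn\big(2+\frac{2dk+1}n\big)\le\frac{4m}n$.
4. **Communication.** Each user sends at most two messages of $O(\log n)$ bits, and at most $1+d(k+2)/(2n)\le1.5$ in expectation.

The choice $\rho=4/5$ is admissible whenever $n>120d\Lambda/\varepsilon^2$.

This is the range of Theorem 7 of [20]. That theorem has the geometric mean of the two logarithms where Item 2 has their minimum, and its $\ell_1$ influence bound is $4m/n$ or $6m/n$. The proof of Theorem 5 is in Appendix E.

## 6 Discussion

**Time of corruption.** An adversary that identifies the auditor and then corrupts it can shift the expected count by $k/2$. The protocol of [20] keeps an $O(m/n)$ bound against such an adversary, and our central-accuracy estimators do not. The recipient lists must therefore stay hidden from the adversary. If this is in doubt, the analyzer in Theorem 1 can return $(T-k/2)/n$ from the same transcript. This has the error rate of [20] for constant $\rho$. Barring forgery, any $m$ users move it by at most $2m/n$.

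**Collusion.** Theorems 1, 3 and 5 assume honest users for privacy, as the theorems of [20] do. However, they fail more abruptly if that assumption is violated. For example, an auditor who discloses $H$ reveals the exact count. Theorem 2 removes this single point of failure.

**Costs and scope.** Our messages have $O(\log n)$ bits, whereas the binary protocol of [20] sends a fixed symbol when its message limit is enforced externally. The constants in Theorem 1 are moderate. For $\varepsilon=1$, $\delta=10^{-6}$, $n=10^5$ and $\rho=0.1$, it gives a count error of at most $1.53$ in root mean square and influence at most $1.26\,m/n$. The geometric mechanism has error $1.36$. The thresholds in Theorems 2 and 3 are far larger. We report no experiments, and we do not improve the large-domain protocol of [20].

## 7 Conclusion

With data-independent preprocessing and a corrupted set fixed in advance, a shuffler that only permutes supports both central-model accuracy and influence $O(m/n)$. This holds for binary estimation and small-domain histograms throughout the parameter ranges of [20]. We leave open whether a non-additive estimator can achieve both with no preprocessing and a constant message limit.

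## A Proof of Lemma 1

The noise $X$ has mass proportional to $\binom kh^r$ at $h$, with $r=1$ in part 1 and $r=2$ in part 2. For $t>0$,
$$\Pr[X-k/2>t]\le\exp\big(-2rt^2/(k+1)\big).\tag{2}$$
For $r=1$ this follows from Hoeffding's inequality [14]. For $r=2$ we use Serfling's inequality [18] with $N=2k$. It states that a sum of $k$ draws without replacement from $N$ values in $[0,1]$ exceeds its mean by $t$ with probability at most $\exp(-2t^2/(k(1-(k-1)/N)))$.

Put $\theta=\tanh(a/(2r))$ and $t=((k+1)\theta-1)/2$. Concavity of $\tanh$ gives $\theta\ge0.46a$ for $r=1$ and $\theta\ge0.244a$ for $r=2$. In particular, $t>0$.

The ratio $\Pr[X=h]/\Pr[X=h+1]$ equals $((h+1)/(k-h))^r$. It is at most $e^a$ exactly when $h\le k/2+t$. By (2), the remaining values have total probability at most
$$\exp\big(-\tfrac r2(k+1)\theta^2+r\theta\big).$$
Since $r\theta\le1/2$, this is at most $e^{1/2-1.7\lambda}\le e^{-\lambda}$ for $r=1$. For $r=2$ it is at most $e^{1/2-\lambda}\le2e^{-\lambda}$.

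This proves one direction of closeness. The other follows because $X$ and $k-X$ have the same law. ∎

## B Proof of Theorem 2

### B.1 Protocol

Put $a=\rho\varepsilon/2$, $q=e^{-\eta}$ and $\delta'=e^{-\Lambda}=\delta/8$. Let $k$ be the least even integer that is at least $17\Lambda/a^2$. Set
$$N=\lceil8k^{3/2}\rceil,\quad G=\lceil4\Lambda/\rho^2\rceil,\quad h=\lceil(1-\rho)G\rceil,\quad n_1=4k(N+G)+1.$$

The analyzer chooses $N$ carriers and $G$ auditors, all distinct and uniformly at random. The remaining users are *ordinary*. It deals $(N+G)k$ independent fair bits, $k$ to each chosen user, and records their sum $B$. Each chosen user receives its role and a personal password. A separate deal gives every user one token.

Let $H_i$ be the sum of user $i$'s bits. Each auditor draws independent negative binomial variables $X_i,X_i'$, each with generating function $((1-q)/(1-qz))^{1/h}$. Put $Z_i=X_i-X_i'$ and $\bar Z_i=Z_i\mathbf 1[|Z_i|\le k]$. Define
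$$v_i=\begin{cases}x_i&\text{for an ordinary user},\\ x_i+H_i-k/2&\text{for a carrier},\\ x_i+H_i-k/2+\bar Z_i&\text{for an auditor}.\end{cases}$$
A non-auditor sends its token if $v_i=1$ and nothing if $v_i=0$. In every other case the user sends the report $(\text{password}_i,v_i)$. Each user thus sends at most one message.

The analyzer counts the distinct valid tokens, obtaining $T$. For each password it reads a report, which counts as zero if it is missing, repeated or outside $[-2k,2k]$. It returns
$$\tilde f=\frac1n\Big(T+\sum\text{reports}-B+\frac{(N+G)k}2\Big).$$

### B.2 Privacy Analysis

The coalition's messages are computed from its own inputs, its items and the analyzer's lists. So it suffices to analyze these together with the honest messages. In this subsection, $S$, $T$ and all sums refer to honest users. The *target* is the honest user whose input changes.

**Step 1: Exceptional events.** Hoeffding's inequality also holds for sampling without replacement. Except with probability $e^{-2\Lambda}+e^{-N/8}$, at least $h$ auditors and $N/2$ carriers are therefore honest. Fix such roles.

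Next replace every $\bar Z_i$ by $Z_i$. Each $X_i$ and $X_i'$ is dominated by a geometric variable of ratio $q$, so this changes the law by at most $2Gq^k$ in total variation. With $y=\Lambda/\rho^2$, we have $G\le5y$ and $\eta k\ge34y$. Hence $2Gq^k\le e^{-24\Lambda}$.

**Step 2: Two independent releases.** The delivered bits are independent and fair, and the analyzer's bit list is a uniform rearrangement of them. That list can thus be generated from their sum. Given the coalition's tokens, the honest tokens sent form a uniform subset of size $T$ of the remaining tokens. Consider
$$O_1=(T,\ \text{carriers' reports}),\qquad O_2=\Big((v_i)_{i\text{ auditor}},\ S+\sum_iZ_i\Big).$$
These are independent. Together they determine the honest bit total, because
$$\sum_iv_i-\Big(S+\sum_iZ_i\Big)=\sum_i(H_i-k/2).$$
The view and the coalition's items are therefore a post-processing of $(O_1,O_2)$.

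**Step 3: The release $O_1$.** If the target is an auditor, $O_1$ is unchanged. If it is a carrier, Lemma 1 applied to its $H_i$ gives $(a,\delta')$-closeness.

Suppose the target is ordinary. Since $\binom k{k/2}2^{-k}\ge1/\sqrt{2k}$, each of the values $k/2-1,k/2,k/2+1$ of $H_i$ has probability at least
$$\frac k{k+2}\cdot\frac1{\sqrt{2k}}\ge\frac1{2\sqrt k}.$$
For either input, a carrier's $v_i$ is therefore a mixture in which a fair bit has weight $1/\sqrt k$.

The number $K$ of honest carriers using this component has mean at least $4k$. By the Chernoff bound, $K\ge k$ except with probability $e^{-k}$. Condition on the set of these carriers and on the other carriers' values. The reports are then fixed, and $T$ is the target's input plus a constant plus $\mathrm{Bin}(K,1/2)$. Lemma 1 gives $(a,\delta'+e^{-k})$-closeness.

**Step 4: The release $O_2$.** First change the term $S$ by one, keeping the inputs inside the auditors' $v_i$ fixed. Choose $h$ honest auditors and let $X$ be the sum of their $X_i$. Condition on all other negative binomial variables, and let $c$ be their contribution to $\sum_iZ_i$.

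We have $\Pr[X=t]=(1-q)q^t$. Given $X=t$, the $h$ summands have the Dirichlet-multinomial law. This is the law of the counts after $t$ draws from a Pólya urn with initial weights $1/h$. So the summands for $t$ and $t+1$ can be coupled to differ by one in a single coordinate.

Let $A_t$ have the law of the auditors' values given $X=t$. Lemma 1, applied to the $H_i$ of that coordinate, shows that $A_t$ and $A_{t+1}$ are $(a,\delta')$-close. For every event $E$,
$$\begin{aligned}\Pr[(A_X,S+X+c)\in E]&\le\delta'+e^{a+\eta}\sum_{t\ge0}\Pr[X=t+1]\,\Pr[(A_{t+1},S+t+c)\in E]\\&\le\delta'+e^{a+\eta}\Pr[(A_X,S-1+X+c)\in E].\end{aligned}$$
Using the $X_i'$ instead compares $S$ with $S+1$. This gives $(\eta+a,\delta')$-closeness.

If the target is an auditor, its own $v_i$ must also shift by one. By Lemma 1, this is one more $(a,\delta')$ step.

**Step 5: Combining the bounds.** In each case the first privacy parameter totals $\eta+2a=\varepsilon$. The second totals at most
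$$(1+e)\delta'+e^{-k}+e^{-2\Lambda}+e^{-N/8}+(1+e)e^{-24\Lambda}\le8\delta'=\delta.$$

### B.3 Accuracy and Robustness Analysis

In an honest execution, $n(\tilde f-f)=\sum_i\bar Z_i$. The summands are independent and symmetric, and each has variance at most $V(\eta)/h$. Item 2 follows because $G/h\le1/(1-\rho)$.

Without a forgery, a corrupted user changes $T$ by at most one. With probability $(N+G)/n$ it also controls a report, which it can change by at most $4k$. Given the lists, $n\tilde f$ ranges over an interval of length at most $2n$, so forgeries add at most $m/n$ by (1). The expected count moves by at most $m(1+n_1/n)$. ∎

## C Proof of Theorem 3

### C.1 Protocol

Put $a=\rho\varepsilon/3$ and $\delta'=e^{-\Lambda}$. Let $J$ be the least integer with $2^J\eta\ge\Lambda$. Then $J\ge2$ and $2^J<2\Lambda/\eta\le\Lambda/a$. Define
$$\varepsilon_j=a+2^j\eta,\quad p_j=\frac1{1+e^{\varepsilon_j}},\quad N=\lceil68\Lambda/a^2\rceil+1,\quad n_2=(J+1)(N+2).$$

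A message has a weight in $\{-1,1,2,4,\dots,2^J\}$. Weights other than $1$ are accepted only with a common password. Each dealt item contains a role and an independent fair bit $b$. The $n_2$ items whose role is not "ordinary" also contain the password. A user with input $x$ acts as follows.

- **Ordinary user.** Send $x+b$ messages of weight $1$.
- **Coin user** (two for each level $0\le j\le J$). Send $x$ messages of weight $1$. Also send weight $2^j$, with probability $p_j$ for the first user of the level and $1-p_j$ for the second.
- **Splitter** ($N$ for each level $0\le j<J$). If $x\ne b$, send $\{x-b,\,2^{j+1}\}$. Otherwise send $\{2^{j+1}\}$ or $\{2^j,2^j\}$ according to a private fair coin.
- **Pairer** ($N$ users). If $x\ne b$, send $\{x-b\}$. Otherwise send nothing or $\{1,-1\}$ according to a private fair coin.

Item 4 is immediate.

Let $1+D_j$ be the number of successes of the two coin users of level $j$. The honest weights sum to $S+Z+c$, where $Z=\sum_{j=0}^J2^jD_j$ and $c$ is computable from the analyzer's list.

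Let $Y_w$ count the accepted messages of weight $w$, and put $Q=\sum_{w\ne1}wY_w$. An honest user's contribution to $Q$ lies in a known interval. Its length is at most $2$ for a level-0 splitter, $1$ for any other splitter or pairer, and $2^j$ for a level-$j$ coin user. So in honest executions $Q$ lies in a known interval $I$ of length at most
$$(J+2)N+2^{J+2}\le(J+3)N\le2n_2.$$
The analyzer projects $Q$ onto $I$, obtaining $\bar Q$, and returns $\tilde f=(Y_1+\bar Q-c)/n$.

### C.2 Privacy Analysis

**Lemma 3 (Halving).** Let $M$ be $(2\tau,\xi)$-private and put $q=e^{-\tau}$. Let $D\in\{-1,0,1\}$ be independent of $M$, with $\Pr[D=1]=\Pr[D=-1]=q/(1+q)^2$. Write $s+D=2u+r$ with $r\in\{0,1\}$. Then $s\mapsto(r,M(u))$ is $(\tau,\xi q/(1+q))$-private.

*Proof.* Fix an event $E$ and let $\phi(t)=\Pr[(t\bmod2,M(\lfloor t/2\rfloor))\in E]$. Then $\phi(t)\le q^{-2}\phi(t\pm2)+\xi$. With $p=q/(1+q)^2$, the probability of $E$ on input $s$ is
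$$P(s)=p\big[\phi(s-1)+(q+q^{-1})\phi(s)+\phi(s+1)\big].$$
Therefore
$$P(s)-q^{-1}P(s+1)=p\big[\phi(s-1)-q^{-2}\phi(s+1)\big]+pq\big[\phi(s)-q^{-2}\phi(s+2)\big]\le p(1+q)\xi.$$
The other direction is symmetric. ∎

**Step 1: Enough private coins.** Fix neighboring datasets, and call the user on which they differ the target. There are $J+1$ groups of $N$ splitters or pairers. In each group, the number of non-target users with $x=b$ dominates $\mathrm{Bin}(N-1,1/2)$.

By Hoeffding's inequality, all these numbers are at least $(N-1)/4\ge17\Lambda/a^2$, except with probability $(J+1)e^{-(N-1)/8}\le\delta'$. This event is the same for both datasets. Condition on a list and permutation for which it holds.

**Step 2: Form of the view.** Let $F_j$ count the level-$j$ splitters that send $\{2^j,2^j\}$. Define vector-valued maps by
$$M_J(s)=s+D_J,\qquad M_j(s)=\big(s+D_j+2F_j,\ M_{j+1}(-F_j)\big).$$
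Only the first coordinate of $M_j(s)$ depends on $s$.

Counting messages shows that $(Y_1-Y_{-1},Y_2,Y_4,\dots,Y_{2^J})$ equals $M_0(S)$ plus a constant vector. Also, $Y_{-1}$ is a constant plus $g+F_*$. Here $g\in\{0,1\}$ counts the target's messages of weight $-1$, and $F_*$ counts the other pairers that send a pair. The constants are the same for both datasets, and $F_*$ is independent of $M_0$.

Let $g'\in\{0,1\}$ indicate whether the target splits. With $g'$ fixed, the $F_j$ are independent, and each is a constant plus a binomial variable covered by Lemma 1.

**Step 3: Induction over levels.** We claim that $M_j$ is $(\varepsilon_j,\delta')$-private for fixed $g'$. Note that $D_j$ has the law in Lemma 3 with $\tau=\varepsilon_j$.

For $j=J$, apply Lemma 3 to the identity map with $\xi=1$. The claim follows because $e^{-\varepsilon_J}\le\delta'$.

For $j<J$, the map $u\mapsto(u+F_j,M_{j+1}(u))$ is $(a+\varepsilon_{j+1},2\delta')$-private by composition. Moreover, $a+\varepsilon_{j+1}=2\varepsilon_j$. Write $s+D_j=2u+r$. By Lemma 3,
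$$s\mapsto\big(r,\ u+F_j,\ M_{j+1}(u)\big)$$
is $(\varepsilon_j,\delta')$-private.

This triple determines $M_j(s)$. Its first coordinate is $r+2(u+F_j)$. The rest is $M_{j+1}(u)$ with $u+F_j$ subtracted from the first coordinate. This proves the claim.

**Step 4: Changing the target.** On either dataset, the view is a mixture of laws indexed by $(S,g,g')$. Changing $S$ by one is an $(\varepsilon_0,\delta')$ step. Changing $g$ or $g'$ shifts one independent binomial variable, so each is an $(a,\delta')$ step.

Since $\varepsilon_0+2a=\varepsilon$, any component for one dataset is $(\varepsilon,(1+2e)\delta')$-close to any component for the other. Adding the exceptional probability from Step 1 gives $(2+2e)\delta'\le\delta$.

### C.3 Accuracy Analysis

The projection is inactive in honest executions, so $n(\tilde f-f)=Z$. This variable is symmetric. The identity $V(t)-4V(2t)=1/(2\cosh^2(t/2))$ gives
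$$\operatorname{Var}Z=\sum_{j=0}^J\frac{4^j}{2\cosh^2(\varepsilon_j/2)}\le\sum_{j=0}^J\big(4^jV(2^j\eta)-4^{j+1}V(2^{j+1}\eta)\big)\le V(\eta).$$

Also, $Z$ is the difference of two independent copies of $\sum_j2^j\mathrm{Ber}(p_j)$. A geometric variable of ratio $e^{-\eta}$ has independent binary digits with means $1/(1+e^{2^j\eta})\ge p_j$, so it dominates each copy. Hence $\Pr[|Z|>t]\le2e^{-\eta t}$. Finally, $|Z|<2^{J+1}<4\Lambda/\eta$.

### C.4 Robustness Analysis

Put $\pi=n_2/n$. The expected number of weight-1 messages of an honest user lies in $[(1-\pi)/2,(3+\pi)/2]$. A corrupted user sends between zero and two. So $\mathbb EY_1$ moves by at most $m(3+\pi)/2$.

The value $\bar Q$ changes only if the adversary receives or forges the password. This has probability at most $m(n_2+1)/n$, and the change is at most $2n_2$. The expected count thus moves by at most
$$m\Big(\frac32+\frac{n_2}{2n}+\frac{2n_2(n_2+1)}n\Big)\le m\Big(\frac32+\frac{3n_2^2}n\Big).\qquad∎$$

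## D Proof of Theorem 4

Let $\sigma^2$ be the largest value of $\mathbb E(n\tilde f-S)^2$ over all datasets. We may assume that it is finite. Write $\Pr_0$ for probability on the all-zero dataset.

On a dataset with $s$ ones, $n\tilde f\ge s-2\sigma$ with probability at least $3/4$. Applying the DP inequality $s$ times gives
$$\Pr\nolimits_0[n\tilde f\ge s-2\sigma]\ge\tfrac34e^{-\varepsilon s}-\delta/\varepsilon.\tag{3}$$

Take $s=\lfloor\ell/\varepsilon\rfloor\le n$. Then $s\ge\ell/(2\varepsilon)$ and $\varepsilon s\ge1$. The right side of (3) is at least $\frac12e^{-\varepsilon s}\ge e^{-2\varepsilon s}$, so in particular $\sigma>0$. If $\sigma>s/6$, then $\sigma^2\ge\ell/(72\varepsilon^2)$ and we are done. Assume $\sigma\le s/6$.

Let $W_i$ be the total weight of user $i$'s messages on input zero. A corrupted user can choose any multiset that it could have sent honestly. Hence $\mathrm{Infl}(1)\le K/n$ implies $|W_i-\mathbb EW_i|\le K$ almost surely.

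The $W_i$ are independent and have total variance at most $\sigma^2$. For such variables, Bennett's inequality [5] implies
$$\Pr\nolimits_0\Big[\sum_i(W_i-\mathbb EW_i)\ge t\Big]\le\exp\Big(-\frac t{2K}\log\Big(1+\frac{Kt}{\sigma^2}\Big)\Big).$$
The bias of $n\tilde f$ is at most $\sigma$. So the event in (3) requires a deviation from the mean of at least $s-3\sigma\ge s/2$. Taking $t=s/2$ and comparing the two bounds yields
$$\log\Big(1+\frac{Ks}{2\sigma^2}\Big)\le8\varepsilon K.$$
Using $e^x-1\le xe^x$, we obtain
$$\sigma^2\ge\frac{s\,e^{-8\varepsilon K}}{16\varepsilon}\ge\frac{\ell\,e^{-8\varepsilon K}}{32\varepsilon^2}.\qquad∎$$

Inequality (3) holds for every DP mechanism, and it gives the standard central lower bound quoted in Section 3.1. For $s=\lfloor1/\varepsilon\rfloor$ and $\delta\le\varepsilon/100$, its right side exceeds $1/4$. By Markov's inequality, this forces $\sigma>s/4\ge1/(8\varepsilon)$.

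## E Proof of Theorem 5

**Privacy.** Given the counts $T_j$, the assignment of tokens to bins is uniform, by the argument of Lemma 2. The view is thus a post-processing of the independent pairs $(S_j+k-H_j,\ S_j+Z_j)$. As in Section 4.4, each pair is $(\varepsilon/2,3e^{-\Lambda})$-private as a function of $S_j$. Changing one record changes two counts by one each. Composition gives $(\varepsilon,3\delta/4)$-DP.

**Accuracy.** We have $n(\tilde f_j-f_j)=R_j-H_j$, so Section 4.5 applies to each bin. A union bound gives the $\ell_\infty$ statement.

**Robustness.** Let user $i$ hold $c_i$ tokens, of which it honestly uses $t_i$. Then $\mathbb Ec_i=1+dk/n$ and $\mathbb Et_i=1+dk/(2n)$. Without a forgery, the vector $(T_j)$ moves by at most $\sum_{i\in\mathcal C}(c_i+t_i)$ in $\ell_1$. This has expectation $m(2+3dk/(2n))$.

As in Section 4.6, executions without a forgery shift each $\mathbb ER_j$ by at most $(m/n)(k/2)$. Summing over bins adds $mdk/(2n)$.

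With a forgery, $n\tilde f$ moves by at most $2(n+dk)+dk\le5n$ in $\ell_1$. By (1), this adds at most $m/n$. The total is $m(2+(2dk+1)/n)$.

**Communication and range.** The expected total number of messages is $n+dk/2+d$. For $\rho=4/5$,
$$k+2\le106.25\Lambda/\varepsilon^2+3\le120\Lambda/\varepsilon^2,$$
because $\Lambda>2$ and $\varepsilon\le2$. ∎
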